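# When Is Latent Dependence a Blessing? A Dichotomy for the DINA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence between latent attributes can make the DINA model identifiable when the test design alone does not. Gu (*Psychometrika*, 2023) found this *blessing of latent dependence* for several families of Q-matrices. We determine exactly how far it extends. Dependence guarantees identifiability if and only if the Q-matrix satisfies Completeness, Distinctness and a weak two-item condition. For these designs we find the non-identifiable set exactly, together with the optimal estimation error of every item parameter as a function of the sample size and the strength of dependence. Without Distinctness, identifiability fails in some arbitrarily strongly dependent populations. The failure is universal: in generically identifiable designs, every compact semialgebraic set occurs as a slice of the non-identifiable set, and every rate $N^{-\gamma}$ with rational $\gamma\in(0,1/2]$ occurs. Dependence generated by a single ability nevertheless identifies all sufficiently sparse complete designs with at least two items per attribute. Without Completeness, deciding whether dependence identifies the item parameters is coNP-hard.

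**Keywords:** Blessing of dependence; Cognitive diagnostic model; DINA model; Identifiability; Minimax rate; Q-matrix; Universality.

## 1 Introduction

A cognitive diagnostic model infers a profile of binary skills from a subject's answers to a test. The skills that each item requires are recorded in a Q-matrix. In the DINA model (Junker and Sijtsma, 2001), a subject is capable of an item when all the required skills are present, and the answer is a noisy version of this capability. The noise parameters and the distribution of profiles must both be learned from the answers, so a diagnosis can be trusted only if they are identifiable.

Building on Xu and Zhang (2016), Gu and Xu (2019) proved that every parameter value is identifiable exactly when the Q-matrix satisfies three conditions: Completeness (C), Repeated measurement (R) and Distinctness (D). Later work treated incomplete designs (Gu and Xu, 2020) and unknown Q-matrices (Gu and Xu, 2021; Lin and Xu, 2026).

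Gu (2023) asked which parameter values lose identifiability when (R) or (D) fails. For Q-matrices with certain block forms, that paper confined the loss to sets that it interpreted through independence of the attributes, and concluded that dependence is a blessing. Related results cover designs with two identity blocks (Gu and Xu, 2021) and models in which each item measures one attribute (Gu, 2025).

Skills in one domain are almost always dependent, so this conclusion matters in practice. It raises three questions.

1. For which designs does dependence guarantee identifiability? Generic identifiability (Allman et al., 2009) cannot decide this, because it does not locate the exceptional set.
2. Is the exceptional set always described by independence?
3. How much dependence is needed for a given sample size? Simulations in Gu and Xu (2021) and Gu (2025) show that estimation deteriorates near independence, but to our knowledge no rate has been proved.

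This work answers all three. First, we describe all parameters equivalent to a given one (Theorem 1). Second, under (D) we obtain the exact non-identifiable set and matching upper and lower error bounds (Theorem 2). Third, we prove a necessary and sufficient condition for the blessing, valid for every Q-matrix (Theorem 3). Fourth, we show that without (D) the geometry and the rates are essentially arbitrary (Theorem 4). Two further results cover populations driven by one ability (Theorem 5) and incomplete designs (Theorem 6).

Section 2 sets up the model. Section 3 establishes the dichotomy, and Section 4 studies the designs for which the blessing fails. Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Model Setup and Existing Identifiability Results

### 2.1 DINA Model

There are $J$ items and $K$ attributes. We identify binary vectors with subsets of $[K]=\{1,\dots,K\}$, and write $x^T=\prod_{k\in T}x_k$. Item $j$ requires a nonempty set $q_j\subseteq[K]$, the $j$th row of the known matrix $\mathbf Q$. For a set $S$ of items, let $q(S)=\bigcup_{j\in S}q_j$.

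The profile $A$ has distribution $\mathbb P(A=\alpha)=p_\alpha$. The ideal response to item $j$ is $\xi_j=A^{q_j}$. Given $A$, the responses are independent, with

$$\mathbb P(R_j=1\mid A)=g_j(1-\xi_j)+c_j\xi_j,\qquad c_j=1-s_j .$$

Here $g_j$ and $s_j$ are the guessing and slipping parameters. Write $\theta=(s,g,p)$, and let $P_\theta$ be the vector of the $2^J$ response probabilities. The parameter space $\mathcal T$ is defined by $0<g_j<c_j<1$ and $p_\alpha>0$. Its compact subset $\mathcal T_\tau$ consists of the points at which all of $g_j,\ s_j,\ c_j-g_j,\ p_\alpha$ are at least $\tau>0$.

### 2.2 Identifiability and Estimation Error

**Definition 1.** The *equivalence class* of $\theta$ is $\{\bar\theta\in\mathcal T:P_{\bar\theta}=P_\theta\}$. A component of the parameter is *identifiable at $\theta$* if it is constant on this class. The *non-identifiable set* $\mathcal N$ consists of the $\theta$ whose class has more than one point. The design is *generically identifiable* if $\mathcal N$ has measure zero.

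Gu and Xu (2019) showed that $\mathcal N$ is empty exactly under the following conditions.

- **(C)** Some $K$ rows of $\mathbf Q$ form an identity matrix.
- **(R)** Every attribute is required by three or more items.
- **(D)** When those $K$ rows are deleted, the columns are distinct.

If (C) fails, or if some attribute is required by only one item, then $\mathcal N=\mathcal T$ (Gu, 2023, Propositions 1 and 2).

To quantify identifiability, fix $\tau$. For $\theta\in\mathcal T_{2\tau}$ and a component or subvector $\psi$ of the parameter, put

$$\omega_\psi(\theta,\varepsilon)=\max\{\|\psi(\bar\theta)-\psi(\theta)\|:\ \bar\theta\in\mathcal T_\tau,\ \|P_{\bar\theta}-P_\theta\|\le\varepsilon\},$$

with Euclidean norms. By a standard argument (Le Cam, 1973; Donoho and Liu, 1991), this modulus gives the local minimax error from $N$ independent subjects.

**Lemma 1.** *(a) Let $\hat\theta\in\mathcal T_\tau$ minimize the distance from $P_{\hat\theta}$ to the empirical distribution. With probability at least $1-x^{-2}$, every $\psi$ satisfies $\|\psi(\hat\theta)-\psi(\theta)\|\le\omega_\psi(\theta,2x/\sqrt N)$.*

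*(b) Let $\varepsilon_N^2=\tau^J/(2N)$. There is a $\bar\theta\in\mathcal T_\tau$ with $\|P_{\bar\theta}-P_\theta\|\le\varepsilon_N$ such that any estimator of $\psi$ has error at least $\omega_\psi(\theta,\varepsilon_N)/2$, with probability at least $1/4$, under $\theta$ or under $\bar\theta$.*

We say that $\psi$ *has rate $N^{-\gamma}$ at $\theta$* if $\omega_\psi(\theta,\varepsilon)\asymp\varepsilon^{2\gamma}$ as $\varepsilon\to0$.

## 3 Blessing of Latent Dependence: A Necessary and Sufficient Condition

### 3.1 Equivalence Classes

In Sections 3.1 and 3.2, $\mathbf Q$ satisfies (C) and every attribute is required by at least two items. Number the items so that $q_k=\{k\}$ for $k\le K$. We call these items *anchors* and the others *extra items*.

Let $H_k$ be the set of extra items that require attribute $k$. Two attributes are *twins* if $H_k=H_l$, so (D) says that there are no twins. Attribute $k$ is *isolated* if $H_k=\{j\}$ and $q_j=\{k\}$. Let $H$ be the set of extra items that do not belong to an isolated attribute.

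We compare two parameters $\theta,\bar\theta$ through

$$a_j=\frac{g_j-\bar g_j}{\bar c_j-\bar g_j},\qquad b_j=\frac{\bar c_j-c_j}{\bar c_j-\bar g_j},\qquad Y_j=a_j(1-\xi_j)+(1-b_j)\xi_j. \tag{1}$$

The symbol $\mathbb E$ denotes expectation under $\theta$.

**Theorem 1 (Equivalence Classes).** *Two parameters $\theta,\bar\theta\in\mathcal T$ are equivalent if and only if the following equations hold.*

**(E1)** *For every $\alpha$,*
$$\bar p_\alpha=\mathbb E\Big[\prod_{k\in\alpha}Y_k\prod_{k\in[K]\setminus\alpha}(1-Y_k)\Big].$$

**(E2)** *$b_k=0$ for every non-isolated attribute $k$, and $a_j=0$ for every $j\in H$.*

**(E3)** *If $k$ is isolated with extra item $j$, then for every $\alpha\ni k$,*
$$(1-a_k)a_j\,p_{\alpha\setminus k}+b_k(1-b_j)\,p_\alpha=0,\qquad (1-a_j)a_k\,p_{\alpha\setminus k}+b_j(1-b_k)\,p_\alpha=0 .$$

**(E4)** *For every $S\subseteq H$ and every $\alpha\supseteq q(S)$,*
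$$\sum_{T\subseteq q(S)}a^T\,p_{\alpha\setminus T}=p_\alpha\prod_{j\in S}(1-b_j).$$

*Moreover, let $\Delta$ be the largest absolute difference between the two sides of any of these equations. Then $\|P_\theta-P_{\bar\theta}\|\asymp\Delta$ for all $\theta,\bar\theta\in\mathcal T_\tau$, with constants depending only on $\mathbf Q$ and $\tau$.*

The theorem is global: $\bar\theta$ need not be close to $\theta$, and neither needs to be generic.

### 3.2 Designs Satisfying Distinctness

Let $W$ be the set of attributes required by exactly two items. For $k\in W$, let $j(k)$ be its extra item, and define

$$\delta_k=\max_{\alpha\supseteq q_{j(k)}}\frac{p_{\alpha\setminus k}}{p_\alpha}-\min_{\alpha\supseteq q_{j(k)}}\frac{p_{\alpha\setminus k}}{p_\alpha}.$$

This measures how much the odds of lacking attribute $k$ vary with the other attributes $A_{-k}$, among subjects who master the rest of $q_{j(k)}$. The *exposed parameters* of $k$ are $g_k$ and $s_{j(k)}$. If $k$ is isolated, they also include $s_k$ and $g_{j(k)}$.

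**Theorem 2 (Exact Non-identifiable Set and Optimal Error).** *Suppose that (D) also holds.*

*(a) The non-identifiable set is*
$$\mathcal N=\bigcup_{k\in W}\{\delta_k=0\}=\bigcup_{k\in W}\big\{A_k\perp\!\!\!\perp A_{-k}\ \big|\ A\supseteq q_{j(k)}\setminus k\big\}.$$

*(b) Uniformly over $\theta\in\mathcal T_{2\tau}$ and $0<\varepsilon\le1$,*
$$\omega_\psi(\theta,\varepsilon)\asymp\begin{cases}\min\{1,\varepsilon/\delta_k\},&\psi\text{ an exposed parameter of }k\in W,\\ \varepsilon,&\psi\text{ any other item parameter},\\ \min\{1,\varepsilon/\delta\},&\psi=p,\end{cases}$$
*where $\delta$ is the smallest of $1$ and the $\delta_k$. The constants depend only on $\mathbf Q$ and $\tau$.*

By Lemma 1, the optimal error for an exposed parameter has order $\min\{1,1/(\delta_k\sqrt N)\}$. One estimator attains it without knowing $\delta_k$. Thus $N$ subjects on a two-item design are worth about $N\delta_k^2$ subjects on a three-item design. All other item parameters keep the rate $N^{-1/2}$, even on $\mathcal N$.

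**Remark 1.** Theorems 1, 2, 4 and 5 of Gu (2023) assume that a block satisfying (C), (R) and (D) remains when the twice-measured attributes and their items are removed. Theorem 2 needs no such block. For instance, take $K=3$ with extra items $\{1,3\}$ and $\{2,3\}$. This five-item design has $\mathcal N=\{A_1\perp\!\!\!\perp A_2\mid A_3=1\}$.

**Remark 2.** For an isolated attribute, the other attributes act as the populations in the two-test design of Hui and Walter (1980); see also Gustafson (2005). Abraham et al. (2023) obtained rates near independence for hidden Markov models, also by finding an explicit expression equivalent to the distance between distributions.

### 3.3 The Dichotomy

The answer to our first question might be expected to depend on what "dependent" means. We therefore use both a weak and a very strong notion.

**Definition 2.** The *conditional odds ratios* of $p$ are the numbers
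$$\frac{p_{z\cup\{k,l\}}\;p_z}{p_{z\cup\{k\}}\;p_{z\cup\{l\}}},\qquad k\ne l,\quad z\subseteq[K]\setminus\{k,l\}.$$
An *independence relation* is an equation $\mathbb P(E_1)\mathbb P(E_4)=\mathbb P(E_2)\mathbb P(E_3)$ for four disjoint nonempty sets of profiles. A distribution satisfying no such relation is *totally dependent*.

If two functions of $A$ are nonconstant on an event and independent given that event, then an independence relation holds. Total dependence therefore excludes all nontrivial marginal, conditional and context-specific independence.

The appropriate replacement for (R) is the following.

- **(R\*)** Every attribute is required by at least two items. If it is required by exactly two, then neither of them requires all $K$ attributes.

**Theorem 3 (Dichotomy).** *For an arbitrary Q-matrix, the following are equivalent.*

*(i) $\mathbf Q$ satisfies (C), (D) and (R\*).*

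*(ii) Every $\theta$ with no conditional odds ratio equal to one is identifiable.*

*(iii) For some $(s,g)$ and some $M>0$, the parameter $(s,g,p)$ is identifiable whenever $p$ is totally dependent and all its conditional odds ratios exceed $M$.*

*If these statements fail, then for every $(s,g)$, each positive exchangeable distribution is a limit of totally dependent distributions $p$ with $(s,g,p)\in\mathcal N$.*

Hence (R) and (D) play different roles. Dependence can replace a third item, but no amount of association guarantees that twins can be separated.

**Example 1.** Let $\mathbf Q_{n,L}$ have $K=n+L$ attributes. Its extra items are two copies of $[n]$ and two copies of $\{l\}$ for each $l>n$. For $n\ge2$ it satisfies (C) and (R) and violates (D). Equations (E2)–(E4) force all $a_j,b_j$ other than $a_1,\dots,a_n$ to vanish, and reduce to

$$F_z(a):=\sum_{\emptyset\ne T\subseteq[n]}a^T\,p_{([n]\setminus T)\cup z}=0\qquad\text{for all }z\subseteq[K]\setminus[n]; \tag{2}$$

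see Section S.5. For $n=2$, $L=1$ and $a_1a_2\neq0$, this reads, in binary notation,
$$p_{10z}/a_1+p_{01z}/a_2=-p_{00z},\qquad z=0,1.$$

Take $(p_{00z},p_{10z},p_{01z})$ proportional to $(1,v_z,v_z+t)$, with $v_0\ne v_1$ and $t>0$ small. The linear system in $(1/a_1,1/a_2)$ is nonsingular, and its solution $a=(t,-t)$ gives a second point of $\mathcal T$. This solution persists under all small changes of $\theta$, so $\mathcal N$ contains an open set.

The design $\mathbf Q_{2,1}$ meets the hypotheses of Theorem 3 of Gu (2023). That theorem therefore needs the additional assumption $K\ge4$.

## 4 Designs Violating Distinctness or Completeness

### 4.1 Universality of the Non-identifiable Sets

One might hope that some richer list of conditions describes $\mathcal N$ when there are twins. The next theorem shows that such a list would have to express every compact semialgebraic set, that is, every compact set defined by polynomial inequalities.

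**Theorem 4 (Universality).** *Each statement below holds for a suitable generically identifiable design $\mathbf Q_{n,L}$ and any item parameters $(s,g)$. All the distributions involved can be taken to have every conditional odds ratio greater than one.*

*(a) For any nonempty compact real algebraic set $V$, there is a $p$ such that the equivalence class of $(s,g,p)$ is homeomorphic to $V$.*

*(b) For any closed semialgebraic set $Z\subseteq[0,1]^d$, there is an injective affine map $w\mapsto p^w$ on $[0,1]^d$ such that $(s,g,p^w)\in\mathcal N$ if and only if $w\in Z$.*

*(c) For any rational $\gamma\in(0,1/2]$, there is a $p$ such that $(s,g,p)$ is identifiable and one of the guessing parameters has rate $N^{-\gamma}$.*

**Remark 3.** Part (c) lists all possible rates. At an identifiable point, $\omega_\psi(\theta,\cdot)$ is semialgebraic, tends to zero, and is at least of order $\varepsilon$. Its leading Puiseux exponent is therefore a rational number in $(0,1]$. Under (D), by contrast, the only rate at an identifiable point is $N^{-1/2}$.

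With twins, dependence can even destroy identifiability that holds under independence.

**Example 2 (A Curse of Dependence).** Take $K=5$ with extra items $\{1,2,5\}$ and $\{3,4,5\}$. Attribute 5 has three items and no twin. The parameter $g_5$ is identifiable whenever the attributes are independent, but it is not identifiable in certain dependent populations. Section S.6 gives one explicitly.

### 4.2 Dependence Generated by a Single Ability

The practical argument of Gu (2023) is that the attributes usually belong to one ability domain. This is more information than dependence alone. It is commonly expressed by the higher-order model (de la Torre and Douglas, 2004),

$$p_\alpha=\int\prod_{k=1}^K\frac{e^{\alpha_k(\beta_k+\lambda_k\eta)}}{1+e^{\beta_k+\lambda_k\eta}}\,d\mu(\eta),\qquad\lambda_k>0. \tag{3}$$

We allow any ability distribution $\mu$ with infinite support. Only the true population is assumed to satisfy (3); the competing $\bar p$ is unrestricted.

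Let $\sigma(U)$ be the number of distinct subset sums of $(\lambda_k)_{k\in U}$, including zero. Call an extra item $j$ *short* if $\sigma(q_j)\le\sigma([K]\setminus q_j)$. For equal slopes, and also for almost all slopes, this means $|q_j|\le K/2$. For arbitrary slopes it holds whenever $2^{|q_j|}+|q_j|-1\le K$.

**Theorem 5 (Blessing of a Single Ability).** *Suppose that $\mathbf Q$ satisfies (C), that $p$ has the form (3), and that every attribute is required by a short extra item.*

*(a) The parameter $(s,g,p)$ is identifiable.*

*(b) If the slopes are equal, then the anchor guessing parameter $g_k$ has rate $N^{-1/4}$ whenever $k$ has a twin. Every other item parameter has rate $N^{-1/2}$.*

*(c) If $n\ge2$ mutual twins have slopes $\lambda,\lambda,2\lambda,4\lambda,\dots,2^{n-2}\lambda$, then the rate of the first twin's anchor guessing parameter is no faster than $N^{-1/2^n}$.*

Part (a) has no exceptional set. Part (b) shows that slow rates already occur in the Rasch form of the higher-order model.

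### 4.3 Incomplete Designs

If (C) fails, $p$ is never identifiable, but the item parameters may be. Their identifiability at every $\theta$ is equivalent to the $p$-partial identifiability of Gu and Xu (2020), who gave sufficient conditions for it. Unless $\mathrm P=\mathrm{NP}$, neither the theorem of Gu and Xu (2019) nor Theorem 3 has an efficiently checkable analogue here.

**Theorem 6.** *Fix $M>0$. Given $\mathbf Q$, each of the following is coNP-hard to decide:*

*(a) whether $(s,g)$ is identifiable at every $\theta\in\mathcal T$;*

*(b) whether $(s,g)$ is identifiable at every $\theta$ whose conditional odds ratios all exceed $M$.*

## 5 Discussion

The blessing of latent dependence holds exactly under (C), (D) and (R\*). A test designer may therefore drop the third item of an attribute, at the price of an effective sample size $N\delta_k^2$ for its exposed parameters. Dropping Distinctness is riskier. Identifiability then depends on finer features of the population, and an identifiable parameter may be estimable only very slowly.

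We have taken $\mathbf Q$ as known and have not tracked how the constants grow with $K$. We have also not determined the weakest sparsity assumption under which Theorem 5(a) holds for all slopes.

## References

Abraham, K., Gassiat, E., and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory*, 69. arXiv:2106.12936.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Datta, R. S. (2003). Universality of Nash equilibria. *Mathematics of Operations Research*, 28:424–432.

de la Torre, J. and Douglas, J. A. (2004). Higher-order latent trait models for cognitive diagnosis. *Psychometrika*, 69:333–353.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667.

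Gu, Y. (2023). Generic identifiability of the DINA model and blessing of latent dependence. *Psychometrika*, 88:117–131.

Gu, Y. (2025). Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. *Bernoulli*, 31. arXiv:2203.04403.

Gu, Y. and Xu, G. (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. *Psychometrika*, 84:468–483.

Gu, Y. and Xu, G. (2020). Partial identifiability of restricted latent class models. *Annals of Statistics*, 48:2082–2107.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31:449–472.

Gustafson, P. (2005). On model expansion, model contraction, identifiability and prior information. *Statistical Science*, 20:111–140.

Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. *Biometrics*, 36:167–171.

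Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25:258–272.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Klee, V., Ladner, R., and Manber, R. (1984). Signsolvability revisited. *Linear Algebra and its Applications*, 59:131–157.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Lovász, L. (1973). Coverings and colorings of hypergraphs. In *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346:527–543.

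Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics*, 45:675–707.

Xu, G. and Zhang, S. (2016). Identifiability of diagnostic classification models. *Psychometrika*, 81:625–649.

---

# Supplementary Material

We begin with three tools. Let $\theta,\bar\theta\in\mathcal T_\tau$ and $\varepsilon=\|P_\theta-P_{\bar\theta}\|$. Write $x\approx y$ for $|x-y|\le C\varepsilon$, where $C$ depends only on $\mathbf Q$ and $\tau$ unless stated otherwise. Any two points of $\mathcal T$ lie in some $\mathcal T_\tau$, so exact statements are the case $\varepsilon=0$.

The numbers $a_j,b_j$ are bounded, with $|a_j|\asymp|g_j-\bar g_j|$ and $|b_j|\asymp|s_j-\bar s_j|$. Also $Y_j=a_j+d_j\xi_j$, where
$$d_j=1-a_j-b_j=\frac{c_j-g_j}{\bar c_j-\bar g_j}\in[\tau,1/\tau].$$

**Moments.** Put $X_j=(R_j-\bar g_j)/(\bar c_j-\bar g_j)$. This is a normalized form of the $T$-matrix shift of Xu and Zhang (2016) and Xu (2017). By conditional independence, $X^S$ has mean $\mathbb EY^S$ under $\theta$ and mean $\bar{\mathbb E}A^{q(S)}$ under $\bar\theta$.

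The $X^S$ form a basis of the functions on $\{0,1\}^J$. The matrices that convert between this basis and the indicator basis are bounded. Hence, for every Q-matrix,

$$\varepsilon\asymp\max_{S\subseteq[J]}\big|\mathbb EY^S-\bar{\mathbb E}A^{q(S)}\big|. \tag{S.1}$$

In particular,

$$\mathbb EY^S\approx\mathbb EY^{S'}\qquad\text{whenever }q(S)=q(S'). \tag{S.2}$$

**Symmetry.** Exchanging $\theta$ and $\bar\theta$ replaces $(a_j,b_j)$ by $-(a_j,b_j)/d_j$. Statements of the form $a_j\approx0$ or $b_j\approx0$ are unaffected. When proving one of them, we may therefore assume that any one chosen coordinate of $(a,b)$ is nonnegative.

**Perturbation.** Given $\theta$ and a small vector $(a,b)$, equations (1) and (E1) define a parameter $\bar\theta$, which tends to $\theta$ as $(a,b)\to0$. If $\theta\in\mathcal T_{2\tau}$, then $\bar\theta\in\mathcal T_\tau$ once $\|(a,b)\|$ is below a constant. In all constructions, unspecified coordinates of $(a,b)$ are zero, and for complete designs $\bar p$ is given by (E1).

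## S.1 Proof of Lemma 1

The empirical distribution $\hat P$ satisfies $\mathbb E\|\hat P-P_\theta\|^2\le1/N$. Also $\|P_{\hat\theta}-P_\theta\|\le2\|\hat P-P_\theta\|$. Markov's inequality gives (a).

For (b), let $\bar\theta$ attain $\omega_\psi(\theta,\varepsilon_N)$. Every response probability is at least $\tau^J$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, the two $N$-sample laws have divergence at most $N\varepsilon_N^2/\tau^J=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every test between them therefore has an error probability of at least $1/4$. Apply this to the test that selects whichever of $\psi(\theta),\psi(\bar\theta)$ is nearer to the estimate. $\square$

## S.2 Proof of Theorem 1

We first prove $\Delta\lesssim\varepsilon$. Since $\Delta$ is bounded, we may assume that $\varepsilon$ is small.

The four differences $\mathbb ER_j-g_j$, $c_j-\mathbb ER_j$, $\bar{\mathbb E}R_j-\bar g_j$ and $\bar c_j-\bar{\mathbb E}R_j$ are at least $\tau^2$. Since $\mathbb ER_j\approx\bar{\mathbb E}R_j$,

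$$1-a_j=\frac{\bar c_j-g_j}{\bar c_j-\bar g_j}\ge\tau^2,\qquad 1-b_j=\frac{c_j-\bar g_j}{\bar c_j-\bar g_j}\ge\tau^2. \tag{S.3}$$

For an anchor, $A_k=(Y_k-a_k)/d_k$. So for $U\subseteq[K]$, the indicator of any value of $A_U$ is a linear combination of the $Y^T$, $T\subseteq U$, with bounded coefficients. We call this the *spanning property*.

**Step 1: (E1).** Apply (S.1) to sets of anchors and use inclusion–exclusion.

**Step 2: (E2) and (E3).** Let $j\in H_k$. By (S.2), $\mathbb E[(1-Y_k)Y_jY^T]\approx0$ for all $T\subseteq[K]\setminus k$. The spanning property gives, for $\alpha\ni k$,

$$(1-a_k)a_j\,p_{\alpha\setminus k}+b_k(1-b_j)\,p_\alpha\approx0\qquad\text{if }\alpha\supseteq q_j, \tag{S.4}$$

$$a_j\big[(1-a_k)\,p_{\alpha\setminus k}+b_k\,p_\alpha\big]\approx0\qquad\text{if }\alpha\not\supseteq q_j. \tag{S.5}$$

By (S.3) and (S.4), $a_j\approx0$ if and only if $b_k\approx0$.

Suppose that some $j\in H_k$ has $|q_j|\ge2$. By symmetry, assume $b_k\ge0$. The bracket in (S.5) at $\alpha=\{k\}$ is then bounded away from zero. Thus $a_j\approx0$ and $b_k\approx0$.

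Otherwise, if $k$ is not isolated, there are two extra items $j,j'$ with $q_j=q_{j'}=\{k\}$. By (S.2),
$$0\approx\mathbb E[(1-Y_k)Y_j(Y_{j'}-a_{j'})]=b_k(1-b_j)d_{j'}\,\mathbb P(A_k=1),$$
and again $b_k\approx0$.

Every attribute of an item in $H$ is non-isolated, so (E2) follows. For isolated $k$, (S.4) is the first equation of (E3). The second follows in the same way from $\mathbb E[Y_k(1-Y_j)Y^T]\approx0$.

**Step 3: (E4).** Let $S\subseteq H$, $U=q(S)$ and $\kappa_S=\prod_{j\in S}(1-b_j)$. Step 2 gives $Y^S\approx\kappa_SA^U$, and $Y_k\approx A_k+a_k(1-A_k)$ for $k\in U$. By (S.2),

$$\mathbb E\big[(Y^U-\kappa_SA^U)\,Y^T\big]\approx0\qquad\text{for all }T\subseteq[K]\setminus U. \tag{S.6}$$

By the spanning property, we may replace $Y^T$ by the indicator of $A\setminus U=\alpha\setminus U$. The result is (E4).

**Step 4: $\varepsilon\lesssim\Delta$.** In this step, $\approx$ means equality up to $O(\Delta)$. By (S.1), it suffices to show that $\mathbb EY^S\approx\bar{\mathbb E}A^{q(S)}$ for all $S\subseteq[J]$.

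Let $k$ be isolated with extra item $j$. For bounded functions $h$ of $A_{-k}$, (E3) gives
$$\mathbb E[Y_jh]\approx\mathbb E[Y_kY_jh]\approx\mathbb E[Y_kh].$$
No other item involves $k$. So if $j\in S$, we may replace $S$ by $(S\setminus j)\cup\{k\}$.

We may thus assume $S=S_0\cup T$ with $S_0\subseteq H$ and $T\subseteq[K]$. Put $U=q(S_0)$. Equations (E2) and (E4) imply (S.6) for $S_0$. Using (E2), (S.6) and (E1) in turn,
$$\mathbb EY^S\approx\kappa_{S_0}\mathbb E[A^UY^{T\setminus U}]\approx\mathbb EY^{U\cup T}\approx\bar{\mathbb E}A^{U\cup T}.\qquad\square$$

We record two consequences, neither of which requires (D).

**Lemma 2.** *(a) If $j\in H$ and every attribute in $q_j$ has another extra item, then $b_j\approx0$.*

*(b) If $S\subseteq H$ and $j\in H\setminus S$, then*
$$\sum_{\emptyset\ne T\subseteq q_j\setminus q(S)}a^T\,p_{[K]\setminus T}+b_j\,p_{[K]}\approx0 .$$

*Proof.* We may assume (S.3). Let $U=q(S)$ and $V=q_j\setminus U$. By (S.2),
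$$\mathbb E[Y^S(Y^V-Y_j)Y^T]\approx0\qquad\text{for }T\subseteq[K]\setminus(U\cup V).$$
Use the spanning property to replace $Y^T$ by $A^{[K]\setminus(U\cup V)}$. Substitute (E2) and divide by $\kappa_S$, which is bounded away from zero. This gives (b). Part (a) is the case $S=H\setminus j$, in which the sum is empty. $\square$

## S.3 Proof of Theorem 2

Write $p_{-T}=p_{[K]\setminus T}$. By (D), the map $k\mapsto j(k)$ is injective on $W$.

**Attributes outside $W$.** We show by induction on $|H_k|$ that $a_k\approx0$ when $|H_k|\ge2$. Choose $j\in H_k$ and put $S=H\setminus H_k$. Then
$$q_j\setminus q(S)=\{l\in q_j:H_l\subseteq H_k\}.$$
By (D), each $l\ne k$ in this set has $|H_l|<|H_k|$. So either $a_l\approx0$ by induction, or $H_l=\{j\}$. At most one attribute is of the second kind.

If there is none, Lemma 2(a) gives $b_j\approx0$. Lemma 2(b) then gives $a_kp_{-k}\approx0$.

If there is one, say $l$, apply Lemma 2(b) with $S$ and with $H\setminus j$:
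$$a_k\big(p_{-k}+a_l\,p_{-\{k,l\}}\big)+a_l\,p_{-l}+b_j\,p_{[K]}\approx0,\qquad a_l\,p_{-l}+b_j\,p_{[K]}\approx0 .$$
By symmetry, assume $a_l\ge0$. Subtracting the two relations gives $a_k\approx0$.

Together with (E2) and Lemma 2(a), this shows that every non-exposed item parameter changes by $O(\varepsilon)$.

**Attributes in $W$.** Let $j=j(k)$ and $\rho_\alpha=p_{\alpha\setminus k}/p_\alpha\in[\tau,1/\tau]$.

Suppose first that $k$ is not isolated. The other attributes of $q_j$ lie outside $W$, so (E4) with $S=\{j\}$ gives
$$a_k\rho_\alpha+b_j\approx0\qquad\text{for all }\alpha\supseteq q_j .$$
Comparing the largest and smallest $\rho_\alpha$ gives $\delta_k|a_k|\lesssim\varepsilon$, and hence $\delta_k|b_j|\lesssim\varepsilon$.

If $k$ is isolated, apply the same argument to each equation of (E3) and use (S.3). This bounds $\delta_k$ times each of $|a_k|,|b_k|,|a_j|,|b_j|$ by $O(\varepsilon)$.

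Finally, (E1) gives $\|\bar p-p\|\lesssim\varepsilon+\|(a,b)\|$. This proves the upper bounds in (b). It also proves that $\theta$ is identifiable when every $\delta_k>0$.

**Lower bounds.** For $k\in W$ and small $t>0$, take $a_k=t$ and $b_{j(k)}=-t\rho_{[K]}$. Up to sign, every discrepancy in (E2)–(E4) is either zero or
$$t\,p_\alpha(\rho_\alpha-\rho_{[K]})\qquad\text{with }\alpha\supseteq q_{j(k)}.$$
Here we use that $k\in q(S)$ exactly when $j(k)\in S$. By Theorem 1, $\|P_\theta-P_{\bar\theta}\|\lesssim t\delta_k$.

The parameters $g_k$ and $s_{j(k)}$ move by order $t$. So does $p$, because $\bar p_\emptyset=(1-t)p_\emptyset$. Choose $t$ to be a small constant times $\min\{1,\varepsilon/\delta_k\}$. For isolated $k$, exchanging its two items handles the other two exposed parameters. When $\delta_k=0$, the construction gives a distinct equivalent parameter, which completes (a).

The bound $\omega_\psi\gtrsim\varepsilon$ always holds, because $\theta\mapsto P_\theta$ is Lipschitz. This completes (b). $\square$

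## S.4 Proof of Theorem 3

Assume (i), and let $k\in W$. By (R\*), there is an attribute $l\notin q_{j(k)}$. If $\delta_k=0$, then $\rho_{[K]}=\rho_{[K]\setminus l}$, so a conditional odds ratio equals one. Theorem 2 therefore gives (ii). Clearly (ii) implies (iii) with $M=1$.

It remains to prove the last assertion of the theorem when (i) fails. That assertion contradicts (iii), since the exchangeable distribution proportional to $(M+1)^{\binom{|\alpha|}{2}}$ has all conditional odds ratios equal to $M+1$.

If (C) fails or some attribute has only one item, then $\mathcal N=\mathcal T$. Otherwise, if (D) holds and (R\*) fails, some $\delta_k$ vanishes identically, and again $\mathcal N=\mathcal T$. Totally dependent distributions are dense, so these cases are finished.

In the remaining case there are twins, say attributes 1 and 2. Fix $(s,g)$ and a positive exchangeable $p^\circ$. For $0<t<1$, define
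$$L_t=\big\{v\in\mathbb R^{2^K}:\ v_{01z}-v_{10z}-t\,v_{00z}=0\ \text{ for all }z\in\{0,1\}^{K-2}\big\}.$$

Take $a_1=t$ and $a_2=-t$. Each set $q(S)$ with $S\subseteq H$ contains both twins or neither. So (E2)–(E4) hold whenever $p\in L_t$. Consequently there is a neighborhood of $p^\circ$ in which, for all small $t$, every distribution in $L_t$ is non-identifiable.

Adding $tp^\circ_{00z}$ to each $p^\circ_{01z}$ and renormalizing gives a point of $L_t$. This point tends to $p^\circ$ as $t\to0$.

There are finitely many independence relations, and each is a homogeneous quadratic equation. It now suffices to show that none holds identically on $L_t$. Suppose that one does, and write $v(E)=\sum_{\alpha\in E}v_\alpha$. The matrices
$$\begin{pmatrix}v(E_1)&v(E_2)\\ v(E_3)&v(E_4)\end{pmatrix},\qquad v\in L_t,$$
form a linear space of singular $2\times2$ matrices. Such a space has a common nonzero left or right null vector.

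Hence a nonzero combination of two of the indicators $1_{E_i}$ is orthogonal to $L_t$. This combination takes at most two nonzero values. But every nonzero vector orthogonal to $L_t$ takes three distinct nonzero values $h,-h,-th$. This is a contradiction. $\square$

## S.5 Proof of Theorem 4

The theorem is in the spirit of Mnëv (1988). Datta (2003) also encoded algebraic sets by multi-affine equations, that is, equations of degree at most one in each variable. Here the encoding must have positive coefficients and must introduce no extra admissible solutions.

**Reduction to (2).** The design $\mathbf Q_{n,L}$ has no isolated attribute. Lemma 2(a) gives $b_j\approx0$ for every extra item. For $l>n$, (E4) applied to an extra item $\{l\}$ gives $a_l\approx0$. What remains of (E4) is $F_z(a)\approx0$. Conversely, if only $a_1,\dots,a_n$ are nonzero, then $\Delta=\max_z|F_z(a)|$.

If $L\ge n$, the coefficient matrix of (2) has rank $2^n-1$ for almost every $p$. Then (2) forces every monomial $a^T$ with $T\neq\emptyset$ to vanish. So the design is generically identifiable.

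**Encoding.** Let $n\ge3$. Let $G_1,\dots,G_m$ be multi-affine polynomials in $x=(a_3,\dots,a_n)$ with no constant term, and take $L\ge\max\{n,m\}$. Put $o_2=3$ and $o_k=2$ for $k\ne2$, and let $p^\circ_\alpha\propto1+o^\alpha$.

All conditional odds ratios of $p^\circ$ exceed one, because for $u>0$,
$$(1+u\,o_ko_l)(1+u)-(1+u\,o_k)(1+u\,o_l)=u(o_k-1)(o_l-1)>0 .$$
At $p^\circ$, the polynomial $F_z$ is proportional to $f_0+o^{[n]\cup z}f_1$, where
$$f_0=\prod_{k\le n}(1+a_k)-1,\qquad f_1=\prod_{k\le n}(1+a_k/o_k)-1 .$$

Now perturb $p^\circ$. For each $i\le m$ and each nonempty $T\subseteq[n]$, add $\nu$ times the coefficient of $a^T$ in $G_i$ to the entry indexed by $([n]\setminus T)\cup\{n+i\}$. Subtract the total added for this $i$ from the entry indexed by $[n]\cup\{n+i\}$, which does not occur in (2).

For small $\nu>0$, the resulting $p$ is positive and its conditional odds ratios exceed one. The perturbation adds $\nu G_i$ to $F_{\{n+i\}}$ and leaves the other $F_z$ unchanged. The polynomials for $z=\emptyset$ and $z=[K]\setminus[n]$ span $f_0$ and $f_1$. Thus

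$$\operatorname{span}\{F_z\}=\operatorname{span}\{f_0,f_1,G_1,\dots,G_m\}. \tag{S.7}$$

The equations $f_0=f_1=0$ can be written as
$$a_1+a_2+a_1a_2=u(x),\qquad 3a_1+2a_2+a_1a_2=v(x),$$
where $u,v$ are analytic near $0$ and vanish there. Subtracting and eliminating $a_1$ leaves a quadratic in $a_2$ with constant leading coefficient. At $x=0$, the two solutions are $(0,0)$ and $(-1/2,1)$.

The requirement $\bar g_2>0$ forces $a_2<g_2/c_2<1$, which excludes the second branch for small $x$. So there is a ball $B$ about $0$ on which the only admissible solution is an analytic function $(a_1,a_2)=\varphi(x)$ with $\varphi(0)=0$. Shrink $B$ so that $(\varphi(x),x)$ defines a point of $\mathcal T$ for all $x\in B$ and all $p$ near $p^\circ$. The ball does not depend on the $G_i$.

We have shown the following. Every equivalent parameter satisfies $G_1(x)=\dots=G_m(x)=0$, and each such $x\in B$ gives exactly one equivalent parameter.

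Any polynomial system can be made multi-affine by introducing copies of its variables and linear equations that equate the copies. This preserves the solution set up to linear isomorphism. It also preserves homogeneity.

**Part (a).** Translate $V$ so that it contains $0$, and make its equations multi-affine. Then rescale the variables so that $V\subset B$. The encoding gives an equivalence class homeomorphic to $V$.

**Part (b).** A closed semialgebraic set is a finite union of sets of the form $\{h_1\ge0,\dots,h_r\ge0\}$ (Bochnak et al., 1998, Theorem 2.7.2). Replace each inequality by the equation stating that $h_i$ is the square of a new variable. Padding with zero coordinates and taking the union, we get a compact algebraic set $V$ whose projection to the first $d$ coordinates is $Z$. With one more coordinate, we may assume that $V$ lies on a sphere $\|y\|^2=R^2$.

Homogenize the equations of $V$, including the sphere equation, with a new variable $y_0$. Append the equations
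$$y_i-w_iy_0=0,\qquad i\le d.$$
The sphere equation forces $y_0\ne0$ at any nonzero real solution. So a nonzero real solution exists exactly when $w\in Z$. The solutions form a cone, so in that case there are nonzero solutions in $B$.

Make the system multi-affine and encode it, using one $\nu$ for all $w\in[0,1]^d$. The coefficients depend on $w$ affinely and injectively, and so does $p^w$.

**Part (c).** Write $2\gamma=i/r$ with integers $1\le i\le r$. Encode the polynomials
$$x_1-y,\qquad x_{l+1}-y\,x_l\quad(1\le l<r),\qquad x_r .$$
Their only common zero is the origin, so $\theta$ is identifiable.

Allow the constants to depend on $\theta$. By (S.7), every $\bar\theta\in\mathcal T_\tau$ satisfies $x_l\approx y^l$ and $y^r\approx0$. Therefore $|x_i|\lesssim\varepsilon^{i/r}$.

Conversely, take $y=t$ and $x_l=t^l$, and let $\varphi$ determine $(a_1,a_2)$. Then $\Delta\lesssim t^r$, while $x_i=t^i$. So the guessing parameter corresponding to $x_i$ has modulus of order $\varepsilon^{i/r}$. $\square$

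## S.6 Details of Example 2

Suppose that the attributes are independent, and put $y_k=1+a_k\mathbb P(A_k=0)/\mathbb P(A_k=1)$. At $\alpha=[5]$, (E4) gives
$$y_1y_2y_5=1-b_6,\qquad y_3y_4y_5=1-b_7,\qquad y_1y_2y_3y_4y_5=(1-b_6)(1-b_7).$$
The right sides are positive by (S.3). Hence $y_5=1$, so $a_5=0$.

For the dependent population, order the values of a pair of attributes as $00,10,01,11$. For small $t>0$, put
$$u=(1,3t,2t,2t^2),\qquad v=(1,t,3t,0),\qquad w=(1,t,2t,t^2).$$
Up to a common normalization, let the table of $(A_1,A_2)$ against $(A_3,A_4)$ be
$$p^{(0)}=u\otimes u+v\otimes v\ \text{ on }A_5=0,\qquad p^{(1)}=w\otimes w-t\,v\otimes v\ \text{ on }A_5=1 .$$
Both tables are positive when $t<4/9$.

Take $a_1=a_3=a_5=t$ and $a_2=a_4=-t$. On each pair, (E1) acts by the linear map
$$\Lambda x=\big((1-t^2)x_{00},\ (1+t)(x_{10}+tx_{00}),\ (1-t)(x_{01}-tx_{00}),\ \ell(x)\big),$$
where $\ell(x)=x_{11}+tx_{01}-tx_{10}-t^2x_{00}$. We have $\ell(u)=0$, $\ell(v)=\ell(w)=t^2$, and
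$$p^{(1)}+tp^{(0)}=w\otimes w+t\,u\otimes u .$$

Applying $\ell$ to either factor of this table gives $t^2w$, which is the row or column of $p^{(1)}$ indexed by $11$. Applying it to both factors gives $t^4=p^{(1)}_{11,11}$. These are the equations (E4).

Finally, $\Lambda u\ge0$, $\Lambda v>0$ and $\Lambda w>0$, so $\bar p>0$. For small $t$, the new item parameters are admissible, and $\bar g_5\ne g_5$. $\square$

## S.7 Proof of Theorem 5

In this section, constants may depend on $\theta$. Write $\lambda(T)=\sum_{k\in T}\lambda_k$, and define $\beta(T)$ likewise. Then
$$p_\alpha=\int e^{\beta(\alpha)+\lambda(\alpha)\eta}\,d\nu(\eta)$$
for a positive measure $\nu$ with infinite support.

Let $j$ be short, and let $\mathcal E_j$ be the span of the functions $e^{-\lambda(T)\eta}$, $T\subseteq q_j$. We claim that the linear map

$$h\longmapsto\Big(\int h(\eta)\,e^{\beta(\alpha)+\lambda(\alpha)\eta}\,d\nu(\eta)\Big)_{\alpha\supseteq q_j} \tag{S.8}$$

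is injective on $\mathcal E_j$. The integrals exist, since each is a linear combination of the $p_{\alpha\setminus T}$.

We use the classical fact that a nonzero combination of $r+1$ distinct real exponentials has at most $r$ real zeros, counted with multiplicity (Karlin and Studden, 1966). A nonzero $h\in\mathcal E_j$ thus has $r\le\sigma(q_j)-1$ sign changes.

Since $j$ is short, there are at least $r+1$ distinct exponents $\lambda(\alpha)$ with $\alpha\supseteq q_j$. Choose a nonzero combination $\tilde h$ of $r+1$ of the corresponding exponentials that vanishes at the sign changes of $h$. These zeros of $\tilde h$ are simple, and it has no others. So $h\tilde h$ has constant sign and finitely many zeros, and $\int h\tilde h\,d\nu\ne0$. This proves the claim.

Put $x_k=a_ke^{-\beta_k}$. For short $j\in H$, the discrepancies in (E4) with $S=\{j\}$ are the image under (S.8) of
$$h_j(\eta)=\prod_{k\in q_j}\big(1+x_ke^{-\lambda_k\eta}\big)-1+b_j .$$
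Hence every coefficient of $h_j$ is $O(\varepsilon)$.

If $k$ is isolated, its extra item $j$ is short. Applying the claim to (E3), and using (S.3), gives $a_k,b_k,a_j,b_j\approx0$.

**Part (a).** Let $\varepsilon=0$, and let $j\in H$ be short. Suppose that $T=\{k\in q_j:x_k\ne0\}$ is nonempty. Because the slopes are positive, the coefficient of $e^{-\lambda(T)\eta}$ in $h_j$ is $x^T\ne0$, a contradiction. Thus $a_k=0$ for every anchor. Equations (E2), (E4) and (E1) now give $\bar\theta=\theta$.

**Part (b).** With equal slopes, the coefficients of $h_j$ are $b_j$ and the elementary symmetric polynomials $e_1,e_2,\dots$ of $(x_k)_{k\in q_j}$. Thus $b_j\approx0$ and
$$\sum_{k\in q_j}x_k^2=e_1^2-2e_2\approx0 .$$
It follows that $|a_k|\lesssim\sqrt\varepsilon$ for every anchor, so $a^T\approx0$ whenever $|T|\ge2$. If $j\in H$ is not short, then Lemma 2(a) applies and again $b_j\approx0$.

For $B\subseteq H$, put $y_B=\sum_{k:H_k=B}a_kp_{[K]\setminus k}$. At $\alpha=[K]$, (E4) becomes
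$$\sum_{B:\,B\cap S\ne\emptyset}y_B\approx0\qquad\text{for all }S\subseteq H .$$
Subtracting this from the case $S=H$ gives $\sum_{B\subseteq H\setminus S}y_B\approx0$ for all $S$. Möbius inversion gives $y_B\approx0$ for every $B$. In particular, $a_k\approx0$ if $k$ has no twin. Together with (E2), this proves the upper bounds.

For twins $k,l$, take $x_k=t$ and $x_l=-t$. Since
$$(1+te^{-\lambda\eta})(1-te^{-\lambda\eta})=1-t^2e^{-2\lambda\eta},$$
all discrepancies in (E4) are $O(t^2)$. Hence $\omega_{g_k}\gtrsim\sqrt\varepsilon$. The bound $\omega_\psi\gtrsim\varepsilon$ handles the other parameters.

**Part (c).** On the $n$ twins, take $x=(-t,\,t,\,t^2,\,t^4,\dots,t^{2^{n-2}})$. Their factors multiply to $1-(te^{-\lambda\eta})^{2^{n-1}}$. Each $q(S)$ contains all of these twins or none, so $\Delta\lesssim t^{2^{n-1}}$. The first guessing parameter moves by order $t$. Its modulus is therefore at least of order $\varepsilon^{2^{1-n}}$. $\square$

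## S.8 Proof of Theorem 6

Consider a hypergraph with vertex set $V$. Call a nonzero vector $\chi\in\{-1,0,1\}^V$ *balanced* if every edge on which $\chi$ is not identically zero contains both signs. This is a sign-solvability condition of the kind studied by Klee et al. (1984).

**Deciding whether a balanced vector exists is NP-hard.** Hypergraph 2-colorability is NP-hard (Lovász, 1973). Given a hypergraph, add vertices $w,w'$ and the edge $\{w,w'\}$. For each original vertex $v$, add a vertex $v'$ and the edges
$$\{v,v'\},\qquad\{v,v',w\},\qquad\{w,w',v\}.$$

A proper 2-coloring extends to a balanced vector by setting $\chi_{v'}=-\chi_v$ and $\chi_w=-\chi_{w'}=1$.

Conversely, a balanced vector satisfies $\chi_{v'}=-\chi_v$ and $\chi_{w'}=-\chi_w$. If $\chi_w=0$, the edges $\{w,w',v\}$ force $\chi=0$. So $\chi_w\ne0$, and the edges $\{v,v',w\}$ force every $\chi_v\ne0$. Thus $\chi$ is a proper 2-coloring.

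The enlarged hypergraph has at least two edges, and each vertex lies in an edge. We work with it from now on.

**The design.** The set $\Omega$ of attributes consists of all pairs $(e,v)$ with $e$ an edge and $v\in e$, together with one more attribute $*$. There are two kinds of items.

- For each vertex $v$, one item requires all pairs $(e,v)$.
- For each edge $e$, three copies of an item $z_e$ require all attributes except the pairs $(e,v)$, $v\in e$.

This Q-matrix has polynomial size. We show that both properties in the theorem hold exactly when there is no balanced vector.

**Non-identifiability gives a balanced vector.** Suppose that $P_\theta=P_{\bar\theta}$ and $(s,g)\ne(\bar s,\bar g)$.

The three copies of $z_e$ form a DINA model with one attribute and three items. Their parameters are therefore identifiable (Gu and Xu, 2019), and $Y_{z_e}=\xi_{z_e}$.

For $e\ne e'$, the three item sets
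$$\{z_e,z_{e'}\},\qquad\{z_e,z_{e'},v\},\qquad\{z_e\}\cup e$$
each require all of $\Omega$. By (S.2), comparing the first two gives $b_v=0$. Comparing the first and third then gives

$$\sum_{\emptyset\ne T\subseteq e}a^T\,p_{\Omega\setminus(\{e\}\times T)}=0\qquad\text{for every edge }e. \tag{S.9}$$

If $a$ is not identically zero on $e$, then (S.9) forces a negative entry on $e$. By symmetry, there is also a positive entry. So the signs of $(a_v)_{v\in V}$ form a balanced vector.

**A balanced vector gives non-identifiability.** Let $\chi$ be balanced. Choose positive weights $(u_k)_{k\in\Omega}$ with $\sum_{v\in e}\chi_vu_{(e,v)}=0$ for every edge $e$. Put
$$p_\alpha\propto(M+1)^{\binom{|\alpha|}{2}}\,u^{\Omega\setminus\alpha}.$$
All conditional odds ratios equal $M+1$.

With $a_v=t\chi_v$, the left side of (S.9) is $O(t^2)$. For each edge on which $\chi$ is not zero, choose $v\in e$ with $\chi_v\ne0$. Changing $p_{\Omega\setminus\{(e,v)\}}$ by $O(t)$ makes (S.9) exact for this edge and affects no other edge. Renormalize. For small $t$, the conditional odds ratios still exceed $M$.

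It remains to construct $\bar p$. The set $\Gamma$ of ideal response patterns consists of three types:

1. the all-one pattern;
2. patterns in which exactly one triple $z_e$ is passed and the failed vertex items form a nonempty subset of $e$;
3. patterns in which every $z_e$ is failed and the vertex items are arbitrary.

Define a signed measure of total mass one on $\{0,1\}^J$ by
$$m(x)=\mathbb E\prod_jY_j^{x_j}(1-Y_j)^{1-x_j}.$$
Only the $a_v$ are nonzero. So $m$ is supported on patterns obtained from $\Gamma$ by changing some failed vertex items to passed.

The only such patterns outside $\Gamma$ are those of the second type with an empty failed set. Their masses are the left sides of (S.9), which vanish. For small $t$, the measure $m$ is close to the law of $\xi$ and hence positive on $\Gamma$.

Divide each mass $m(x)$ equally among the profiles with ideal response $x$. This gives a positive $\bar p$ with $\bar{\mathbb E}A^{q(S)}=\mathbb EY^S$ for all $S$. By (S.1), $P_{\bar\theta}=P_\theta$, although $\bar g\ne g$. $\square$
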